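\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Good}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Keep Your Seat: A Short Proof of Logarithmic Regret\\ for Cooperative Bandits with Shareable Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Pacchiano showed that decentralized players can achieve logarithmic regret on arms of unknown capacity, even when an overloaded arm pays zero and nobody can sense the overload. Their proof synchronizes the players, estimates capacities and transmits messages through collisions. We give a short proof that needs none of these steps. The players take turns, and each moves only to an arm that has beaten her current one in a sequential test. The analysis rests on one observation: under such moves, the best mean among the arms with spare capacity never increases. For $M$ players, $K$ arms and gap $\Delta$, the regret is $O(M^2K\log(TMK)/\Delta)$, which improves the original bound by a factor of at least $K$.
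\end{abstract}

\section{INTRODUCTION}

In a cooperative multi-armed bandit, $M$ players choose among the same $K\ge2$ arms for $T$ rounds and try to maximize their total reward. We consider the version with shareable arms introduced by \citet{hu}. Arm $k$ has an unknown reward distribution with mean $\mu_k$ and an unknown integer capacity $C_k\ge1$. Let $\psi_t(k)$ be the number of players who pull it in round $t$. If $\psi_t(k)\le C_k$, they receive independent draws from its distribution. Otherwise the arm is \emph{overloaded} and they all receive zero. A player sees her own rewards and nothing else.

Let $\OPT$ be the largest value of $\sum_k a_k\mu_k$ over integers $0\le a_k\le C_k$ with $\sum_k a_k=M$. The pseudo-regret is
\[
\Reg=\sum_{t=1}^T\Bigl(\OPT-\sum_{k=1}^K\mu_k\,\psi_t(k)\,\mathbf 1\{\psi_t(k)\le C_k\}\Bigr).
\]

\begin{assumption}\label{as:rewards}
Rewards lie in $[0,1]$ and the means are distinct.
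\end{assumption}

Order the arms so that $\mu_{\sigma_1}>\dots>\mu_{\sigma_K}$, and let $V$ be the least integer with $C_{\sigma_1}+\dots+C_{\sigma_V}\ge M$. Put
\[
\theta=\mu_{\sigma_V},\qquad \Delta=\min_{k\ne\sigma_V}|\mu_k-\theta|.
\]
Thus $\Delta$ is the smaller of the two gaps adjacent to $\sigma_V$, or the only such gap when $V\in\{1,K\}$.

The main result of \citet{hu} is that some decentralized algorithm has logarithmic regret proportional to $1/\Delta$ (their Theorem~4.1). In its precise form (their Theorem~5.1), the failure probability is $\delta=1/(T^2MK^2)$ and the bound is
\begin{equation}\label{eq:target}
\Reg=O\Bigl(\frac{K^2M\max(M,K-V)}{\Delta}\,\log(TMK)\Bigr).
\end{equation}
We prove this result under the same assumptions, with $M^2K$ in the numerator. The simplification comes from replacing their algorithm, \textsc{A-CAPELLA}, by one in which a single player experiments at a time. While the others stay still, she faces an ordinary bandit in which a full arm is just an arm of mean zero. She never needs to find out why it pays nothing.

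\section{RELATED WORK}

Most work on multiplayer bandits has unit capacities. When collisions cannot be sensed, a long run of zeros on a good arm serves as evidence of one \citep{lugosi,boursier}. \citet{huang} and \citet{pacchiano} obtain logarithmic regret with no prior knowledge of the means, by agreeing on a good arm and using it as a channel. For unit capacities, the leading term of \citet{huang} is sharper than ours. Recent results on synchronization \citep{zhang} and on adversarial rewards \citep{gan} also use unit capacities and send messages through collisions.

For shareable arms, \citet{wang} assume feedback that tells a player whether her arm is shared. \citet{hu} dispense with that feedback, and theirs is the only earlier proof of \eqref{eq:target} that we know. Table~\ref{tab:compare} compares it with ours.

\begin{table}[ht]
\centering
\caption{Ingredients of the Two Proofs}\label{tab:compare}
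\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Hu and Pacchiano} & \textbf{This paper}\\
\midrule
Synchronizing & checkpoints and inflated confidence radii & fixed timetable\\
Sharing decisions & communication arm, encoding and decoding & not needed\\
Estimating capacities & grouped round robin & not needed\\
Choosing arms & connectivity graph and recursion & two-arm tests\\
Best arm holds everyone & separate UCB fallback & no special case\\
\bottomrule
\end{tabular}
\end{table}

Our ingredients have precedents. The closest is the trekking approach of \citet{hanawal}, in which a player reserves an arm, climbs to better unoccupied arms and finally locks in place. Like the Musical Chairs algorithm of \citet{rosenski}, it uses unit capacities, observed collisions and a known lower bound on the gap. \citet{avner} let one player at a time initiate an improvement, in a model with sensing. Improving moves in congestion games go back to \citet{rosenthal}. Our two-arm test is a fixed-threshold sequential test in the style of \citet{wald}, combined with the run-of-zeros test above, and its precision is halved in each epoch as in \citet{auer}. What we add is a combination of these ideas, with a purely local stopping rule, that works without knowledge of the gap, the capacities or the collisions.

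Our players exchange no messages, but their rewards do depend on where the others sit. The impossibility result of \citet{liu} for players with no implicit communication therefore does not apply.

\section{ASSUMPTIONS \& NOTATIONS}

\begin{assumption}[Shared Knowledge]\label{as:shared}
As in \citet{hu}, we have $K\ge M$. Every player knows $M$, $K$, $T$, the confidence parameter $\delta\in(0,1)$, the labels of the arms, and her own index $p\in[M]$.
\end{assumption}

\begin{definition}[Seats and Values]
A \emph{seating} gives each player $p$ an arm $s_p$, her \emph{seat}. It is \emph{feasible} if each arm $k$ seats at most $C_k$ players. Arm $k$ is \emph{open} if it seats fewer than $C_k$ players, and \emph{full} otherwise. We write
\[
v=\text{the largest mean of an open arm}\qquad(v=0\text{ if no arm is open}).
\]
The \emph{value} of arm $k$ to player $p$ is $\mu_k$ if $k$ seats fewer than $C_k$ \emph{other} players, and $0$ otherwise. It is her expected reward from $k$ while the others pull their seats.
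\end{definition}

In a feasible seating, each arm with $\mu_k>v$ seats exactly $C_k$ players. Writing $z^+=\max(z,0)$, we get
\[
\OPT\le Mv+\sum_kC_k(\mu_k-v)^+=Mv+\sum_p(\mu_{s_p}-v)^+.
\]
The \emph{loss} of the seating, $\OPT-\sum_p\mu_{s_p}$, therefore satisfies
\begin{equation}\label{eq:loss}
\OPT-\sum_p\mu_{s_p}\le\sum_p(v-\mu_{s_p})^+ .
\end{equation}

We use two facts about the partial sums $S_n$ of i.i.d.\ variables in $[0,1]$ with mean $m$. For positive integers $N$ and $w$,
\begin{equation}\label{eq:prob}
\PP\Bigl(\max_{n\le N}|S_n-nm|>w\Bigr)\le2e^{-2w^2/N},
\qquad
\PP(S_w=0)\le e^{-mw}.
\end{equation}
The first is the maximal form of the inequality of \citet{hoeffding}. The second holds because each variable is positive with probability at least $m$.

\section{ALGORITHM OVERVIEW}

Play is divided into epochs $r=1,2,\dots$, with parameters
\[
L=\Bigl\lceil\log\frac{5MK\log_2(2T)}{\delta}\Bigr\rceil,\qquad
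\eps_r=2^{-r},\qquad w_r=L/\eps_r,\qquad N_r=L/\eps_r^2 .
\]
We drop the subscript when the epoch is clear, and we will often use $N\eps=w$. An epoch gives each player one \emph{turn}. A turn has one \emph{window} of $2N$ rounds for each arm. This timetable is fixed in advance. During her turn, a player tests the other arms against her seat and moves whenever one of them wins. If all her tests are conclusive, she stops testing for good.

\begin{theorem}[Simplified]\label{thm:simple}
Under Assumptions~\ref{as:rewards} and~\ref{as:shared}, there is a deterministic decentralized algorithm such that, with probability at least $1-\delta$,
\[
\Reg=O\Bigl(\frac{M^2K}{\Delta}\,\log\frac{MK\log_2(2T)}{\delta}\Bigr).
\]
\end{theorem}

For $\delta\le1/\log_2(4T)$, this has the form $\mathrm{poly}(M,K)\log(1/\delta)/\Delta$ of Hu and Pacchiano's simplified statement. The iterated logarithm also appears in their analysis, and Appendix~\ref{app:loglog} shows that it cannot simply be dropped when $\delta$ is fixed.

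At most $\log_2(2T)$ epochs begin by round $T$, and all statements below refer to those epochs. For the analysis we let the last one run to its end. This can only add regret, since the regret of every round is nonnegative. The proposition and lemmas of this section are proved in Appendix~\ref{app:proofs}.

\subsection{Comparing Two Arms}

In a \emph{duel}, a player alternates between her seat and a \emph{challenger} until one of them leads by more than $2w$. Pulling a full arm harms the players seated there. She therefore stops pulling a challenger whose first $w$ rewards are all zero, and leaves its score at zero.

\begin{algorithm}[H]
\caption{Duel between the seat $s$ and a challenger $k\ne s$}\label{alg:duel}
\begin{algorithmic}[1]
\State $X_0\gets0$, $Y_0\gets0$
\For{$n=1,\dots,N$}
  \State Pull $s$ and set $X_n\gets X_{n-1}+\text{reward}$
  \If{$n\le w$ or $Y_{n-1}>0$}
    \State Pull $k$ and set $Y_n\gets Y_{n-1}+\text{reward}$
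  \Else
    \State Pull $s$, ignore the reward, and set $Y_n\gets0$
  \EndIf
  \State \textbf{if} $X_n-Y_n>2w$ \textbf{then return} ``$s$ wins''
  \State \textbf{if} $Y_n-X_n>2w$ \textbf{then return} ``$k$ wins''
\EndFor
\State \Return ``draw''
\end{algorithmic}
\end{algorithm}

All other players pull their seats during a duel. Let $x$ and $y$ denote the values of $s$ and $k$ to the dueling player.

\begin{proposition}[The Good Event]\label{prop:good}
Let $\Good$ be the event that $|X_n-nx|\le w$ and $|Y_n-ny|\le w$ at every step $n$ of every duel. Then $\PP(\Good)\ge1-\delta$.
\end{proposition}

\begin{lemma}\label{lem:duel}
On $\Good$, the winner of a duel has strictly larger value than the loser, and a duel lasting $n$ steps has $n|x-y|\le5w$. In particular, a draw implies $|x-y|\le5\eps$.
\end{lemma}

\subsection{Taking Turns}

\begin{algorithm}[H]
\caption{The protocol. Outside her own duels, every player pulls her seat.}\label{alg:main}
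\begin{algorithmic}[1]
\State Every player $p$ starts active, with seat $s_p=p$
\For{epoch $r=1,2,\dots$}
  \For{player $p=1,\dots,M$} \Comment{the turn of $p$}
    \For{arm $k=1,\dots,K$} \Comment{a window of exactly $2N_r$ rounds}
      \State If $p$ is active and $k\ne s_p$, she runs a duel between $s_p$ and $k$
      \State If $k$ wins, it becomes her seat at the end of the window
    \EndFor
    \State If $p$ is active and had no draw in this turn, she \emph{retires} (is never active again)
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each player can follow Algorithm~\ref{alg:main} from the clock and her own rewards. Retirement needs no coordination, because a player who moves leaves behind a worse place than the one she takes. No later move can create an opening that a retired player would want.

\begin{lemma}\label{lem:monotone}
On $\Good$:
\begin{itemize}
\item[(a)] the seating is always feasible, no $\mu_{s_p}$ ever decreases, and $v$ never increases;
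\item[(b)] at all times after epoch $r$, every player has $\mu_{s_p}\ge v-5\eps_r$.
\end{itemize}
\end{lemma}

Let $r_0$ be the least integer with $5\eps_{r_0}<\Delta$, so that $2^{r_0}\le10/\Delta$.

\begin{lemma}\label{lem:stop}
Suppose $V<K$. On $\Good$, the seating has zero loss after epoch $r_0$, and every player has retired by the end of epoch $r_0+1$.
\end{lemma}

\section{REGRET ANALYSIS}

Work on $\Good$ and fix a window of epoch $r$. By Lemma~\ref{lem:monotone}(b) for epoch $r-1$, every player has $\mu_{s_p}\ge v-10\eps$. For $r=1$ this holds because $v\le1$. By \eqref{eq:loss}, the seating has loss at most $10M\eps$. If everyone pulled her seat throughout the window, its regret would thus be at most $2N\cdot10M\eps=20Mw$.

It remains to add the cost of pulling the challenger. An open challenger costs $x-y$ per pull, hence at most $5w$ in total by Lemma~\ref{lem:duel}. A full challenger pays only zeros, so it is pulled at most $w$ times, at a cost of at most $M$ each. The window therefore has regret at most $25Mw$. An epoch has $MK$ windows, so the first $R$ epochs have regret at most
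\begin{equation}\label{eq:sum}
\sum_{r=1}^R25M^2K\,2^rL\le50M^2KL\,2^R .
\end{equation}
If $V<K$, Lemma~\ref{lem:stop} shows that there is no regret after epoch $R=r_0+1$, and $2^R\le20/\Delta$. This proves the following theorem.

\begin{theorem}[Regret Bound]\label{thm:main}
Suppose Assumptions~\ref{as:rewards} and~\ref{as:shared} hold and $V<K$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le\frac{1000\,M^2K}{\Delta}\Bigl\lceil\log\frac{5MK\log_2(2T)}{\delta}\Bigr\rceil .
\]
\end{theorem}

Since $V\le M\le K$, the only case left is $V=M=K$, where the gap below $\sigma_V$ does not exist. For $M=K$, Appendix~\ref{app:boundary} gives a small addition to the algorithm that achieves the same order of regret for every $V$. This completes the proof of Theorem~\ref{thm:simple}.

Taking $\delta=1/(T^2MK^2)$ gives $\Reg=O(M^2K\log(TMK)/\Delta)$. This implies \eqref{eq:target} with a factor of $K$ to spare. The bound also holds in expectation, because the failure event contributes at most $\delta MT\le1$.

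A gap-free bound follows from \eqref{eq:sum} as well. Let $R$ be the last epoch begun. If $R\ge2$, then $T\ge2MKL\,4^{R-1}$. If $R=1$, then $T\le8MKL$ and $\Reg\le MT$. In both cases, Algorithm~\ref{alg:main} has $\Reg\le71M\sqrt{MKLT}$ on $\Good$.

\section{CONCLUSION}

Logarithmic regret with shareable arms and no sensing follows from one two-arm test and one monotone quantity. Nobody has to estimate a capacity, agree on a ranking, or learn when the others have stopped. We have kept the standing assumptions of \citet{hu}, although distinctness of the means is used only through $\Delta>0$. We do not treat the variants sketched in their appendices, namely ties with $\sigma_V$, fewer arms than players, and aggregate feedback. We also make no claim that the factor $M^2K$ is optimal.

\appendix
\section{TECHNICAL APPENDICES}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
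Condition on the history before a duel. The other players stay on their seats, so the two arms yield i.i.d.\ rewards with means $x$ and $y$. Draw $N$ rewards of each in advance. Since $w^2/N=L$, \eqref{eq:prob} shows that their partial sums all stay within $w$ of $nx$ and $ny$, except with probability $4e^{-2L}$.

The scores $X_n$ are the partial sums for the seat. The scores $Y_n$ are those for the challenger, unless its first $w$ rewards vanish, in which case every $Y_n$ is zero. If $y\le\eps$, this does no harm, because $|0-ny|\le N\eps=w$. If $y>\eps$, it has probability at most $e^{-\eps w}=e^{-L}$. Each duel thus fails with probability at most $5e^{-L}$. A union bound over at most $MK\log_2(2T)$ windows finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
The lead $X_n-Y_n$ is within $2w$ of $n(x-y)$. A lead above $2w$ therefore forces $x>y$, and a lead below $-2w$ forces $x<y$. The lead changes by at most $1$ per step, so its absolute value never exceeds $2w+1$. Hence $n|x-y|\le4w+1\le5w$. In a draw, $n=N=w/\eps$.
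\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
(a) The initial seating is feasible. Consider a move from $s$ to $k$ in a feasible seating. Lemma~\ref{lem:duel} gives $y>x=\mu_s\ge0$, so $k$ was open and
\[
\mu_s<\mu_k\le v .
\]
The new seating is therefore feasible, and the mover's mean has increased. The only arm that can have become open is $s$, so $v$ has not increased.

(b) Consider the turn of an active player $p$ in epoch $r$. Nobody else moves, so the value $y_k$ of each arm $k$ to her is constant during the turn. By Lemma~\ref{lem:duel}, she ends the window of $k$ with $\mu_{s_p}\ge y_k-5\eps_r$, and with $\mu_{s_p}\ge y_k$ unless there was a draw. This includes the case where $k$ is already her seat. By (a), these bounds still hold at the end of the turn. Any arm that is open then has $y_k=\mu_k$. So she ends the turn with $\mu_{s_p}\ge v-5\eps_r$, and with $\mu_{s_p}\ge v$ if she retires. By (a), both inequalities persist. The second also covers players who retired in earlier epochs.
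\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
At any time after epoch $r_0$, Lemma~\ref{lem:monotone}(b) gives $\mu_{s_p}>v-\Delta$ for all $p$. The top $V-1$ arms cannot seat everyone, so some player has $\mu_{s_p}\le\theta$. Thus $v<\theta+\Delta$, and so $v\le\theta$ by the definition of $\Delta$. If some player sat outside the top $V$ arms, one of those arms would be open. She would then have $\mu_{s_p}\le\theta-\Delta\le v-\Delta$, a contradiction. Hence
\[
v\le\theta\le\mu_{s_p}\qquad\text{for all }p,
\]
and the loss is zero by \eqref{eq:loss}.

Now take a duel in epoch $r_0+1$. If the challenger is open, then $y\le\theta\le x$ are the means of two different arms, so $x-y\ge\Delta$. If it is full, then $x-y=x\ge\theta\ge\theta-\mu_{\sigma_{V+1}}\ge\Delta$. By Lemma~\ref{lem:duel}, there are no draws, and every active player retires.
\end{proof}

\subsection{The Boundary Case \texorpdfstring{$V=K$}{V=K}}\label{app:boundary}

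The condition $V<K$ was used only to get $\theta\ge\Delta$. When $V=K$, the player on the worst arm may see nothing but zeros and never retire. It suffices to let her try the other arms alone. When $M=K$, redefine $L=\lceil12\log(8MK\log_2(2T)/\delta)\rceil$ and add two rules.
\begin{enumerate}
\item Each epoch opens with a round robin of $K$ blocks of $w$ rounds. In block $j$, each active player $p$ pulls arm $p+j$ modulo $K$, and retired players pull their seats. An active player permanently \emph{marks} an arm if she collects at least $L/2$ from it in one block.
\item A player also retires after a turn in which every challenger was marked by her and paid nothing.
\end{enumerate}

\begin{proposition}
If $M=K$, the modified algorithm has $\Reg=O(M^2KL/\Delta)$ with probability at least $1-\delta$, for every $V\le K$.
\end{proposition}

\begin{proof}
A sum $S$ of independent $[0,1]$ variables satisfies $\PP(S\le u/2)\le e^{-u/8}$ if $\mathbb ES\ge u$, and $\PP(S\ge2u)\le e^{-u/3}$ if $\mathbb ES\le u$ \citep[Chapter~1]{dubhashi}. By these bounds and \eqref{eq:prob}, for a given epoch, active player and arm $k$, each of the following fails with probability at most $e^{-L/12}$:
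\begin{itemize}
\item[(i)] if $\mu_k>\eps$ and she is alone on $k$ in its block, she marks it;
\item[(ii)] if $\mu_k<\eps/4$, she does not mark it in this epoch;
\item[(iii)] if $k$ is a challenger of value at least $\eps/4$, it pays something.
\end{itemize}
With probability at least $1-\delta$, all of these hold together with $\Good$. Assume that they do.

By (ii), an arm marked in the current epoch or earlier has mean at least $\eps/4$. By (iii), a marked challenger that pays nothing is therefore full. So a player who retires by the new rule has no other open arm, and $\mu_{s_p}\ge v$. This is all that the proof of Lemma~\ref{lem:monotone} requires of retirement, so all three lemmas remain valid. The round robin costs at most $MKw$ per epoch, so \eqref{eq:sum} holds with $52$ in place of $50$. This settles the case $V<K$.

Let $V=K$. Every arm except possibly $\sigma_K$ has capacity one, and the initial seating is optimal. Since a move would strictly improve it, nobody moves. It is enough to show that everyone retires by the end of epoch $r_0+5$. Let $q$ be the player seated on $\sigma_K$. Every other player has $x\ge\theta+\Delta$ and $y\le\theta$ in all her duels, so she retires by the end of epoch $r_0$. All of $q$'s challengers are full.

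Suppose first that some $p\ne q$ retires by the new rule. She has marked $\sigma_K$, so $\theta\ge\eps_{r_0}/4>5\eps_{r_0+5}$. Then $q$ has no draw in epoch $r_0+5$, and has retired by its end.

Otherwise, each $p\ne q$ retires in an epoch $r\le r_0$ in which her seat wins a duel. At the winning step, $N_r\mu_{s_p}\ge X_n-w_r>w_r$, so $\mu_{s_p}>\eps_r$. During the round robin of that epoch, $p$ was still active and nobody else had the seat $s_p$. Hence $q$, if still active, was alone on $s_p$ for one block and marked it by (i). By her turn in epoch $r_0$, she has thus either retired or marked all her challengers. In the latter case she retires by the new rule.
\end{proof}

\subsection{The Iterated Logarithm}\label{app:loglog}

This subsection is not used in the proofs above. It shows that a bound $\mathrm{poly}(M,K)\log(1/\delta)/\Delta$ cannot hold uniformly in $T$ and $\Delta$ for fixed $\delta$. The phenomenon is due to \citet{farrell}, and the argument by disjoint events follows \citet{chen}.

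\begin{proposition}
Let $M=1$ and $K=2$. There is no constant $c\ge1$ such that, for every $T$, some algorithm has $\PP(\Reg\le c/\Delta)\ge0.9$ on all Bernoulli instances.
\end{proposition}

\begin{proof}
Suppose there is. Let $\PP_h$ be the law under the means $(\frac12,\frac12+h)$, and let $Z$ count the pulls of arm~2. Take $0<d\le\frac14$ with $T>2c/d^2$. The guarantee gives $\PP_{-d}(Z\le c/d^2)\ge0.9$ and $\PP_d(Z\le c/d^2)\le0.1$.

The event $\{Z\le n\}$ depends on arm~2 only through its first $n$ rewards. One such reward has Kullback--Leibler divergence at most $16d^2$ between $\PP_{-d}$ and $\PP_d$. Pinsker's inequality therefore gives $\PP_{-d}(Z\le1/(100d^2))\le0.1+\sqrt{0.08}<0.4$. So the event $A_d=\{1/(100d^2)<Z\le c/d^2\}$ has $\PP_{-d}(A_d)\ge\frac12$. By Cauchy--Schwarz, applied to the likelihood ratio of the first $\lfloor c/d^2\rfloor$ rewards of arm~2,
\[
\tfrac14\le\PP_0(A_d)\,(1+4d^2)^{c/d^2}\le e^{4c}\,\PP_0(A_d).
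\]
For $d=\frac14(100c)^{-j/2}$ with $j=0,1,\dots$, the events $A_d$ are disjoint. When $T$ is large, more than $4e^{4c}$ of these $d$ satisfy $T>2c/d^2$, a contradiction.
\end{proof}

\end{document}
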